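# PRICE WARS IN FORWARD AND REVERSE AUCTION WITH INDEPENDENT RANDOM BENEFITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of price wars is analyzed for the auction algorithm without $\varepsilon$-scaling, with maximal bidding increments and fixed tie-breaking. The graph is any feasible assignment graph with $n$ persons, $n$ objects, $A$ arcs, and no node of degree one. The benefits are independent, lie in $[0,1]$, and have densities at most $\phi$. Started from zero prices, forward auction, and forward/reverse auction that switches only after the assignment has grown, need more than $t$ rounds of bidding with probability at most $(K/t)^2$, where $K=O(n^7A^2\phi)$ does not depend on $\varepsilon\in(0,1]$. The Jacobi and first-in first-out Gauss–Seidel versions therefore have polynomial expected running time. The same holds for uniformly distributed integer benefits, whatever their range. A different use of reverse auction, confined to the last two pairs, improves the bound to $(5K/t)^4$. Both exponents are sharp, and no switching rule attains an exponent above 4. With an adversarial order of bidders, the expected number of bids can be exponential.

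**Key words.** assignment problem, auction, reverse auction, price war, smoothed analysis

**AMS subject classifications.** primary, 90C27; secondary, 68Q25

## 1. Introduction.

Suppose that $n$ persons are to be matched with $n$ objects along the $A$ arcs of a bipartite graph, so that the sum of the benefits $a_{ij}$ of the matched pairs is as large as possible. In the auction algorithm [Ber79], an unassigned person takes his/her best object and raises its price until it is worse by $\varepsilon$ than the second best. The weakness of the method is the *price war*, in which a group of persons contends for too few objects while prices creep upward. A war can last on the order of $C/\varepsilon$ iterations, where $C$ is the benefit range. The usual remedy is $\varepsilon$-scaling, which yields an $O(nA\log(nC))$ bound for integer data [BeE88].

Bertsekas, Castañon, and Tsaknakis [BCT93] proposed another remedy, which is to alternate with a *reverse auction* in which objects bid for persons. To ensure termination, they suggested changing direction only after the assignment has grown. On random problems their unscaled code was nearly insensitive to $C$, and they remarked that a war in the combined method requires a less likely structure than a war in forward auction. In this paper we ask how unlikely these structures are. How many coincidences among the benefits does a price war need, and how many more does it need when both sides can bid?

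The answers are two and, with suitable switching, four. Under the assumptions in the abstract, these numbers are the exponents in the tail of the running time. Since a tail of order $t^{-2}$ is integrable, it follows that unscaled auction has polynomial smoothed complexity, in the sense of expected running time [SpT04], when the unassigned persons bid simultaneously or in turn.

To our knowledge, no polynomial bound independent of $\varepsilon$ and $C$ has been proved for the unscaled method, even for uniformly distributed benefits. The analysis of [Sch94] suggests nearly linear average behavior, and a bound of that kind is proved in [NaL16] for unweighted random graphs. The bounds for weighted problems in [NaL14] and [KhA21], and for two-sided bidding in [AKLV15], grow with $1/\varepsilon$. The cooperative auctions of [Ber23] avoid price wars by changing the bids. The closest result concerns belief propagation, a relative of the auction algorithm [BSS08]. In the same random model, its number of iterations has a tail of exact order $t^{-1}$ and can have infinite mean [BCMR13]. Our polynomial is of high degree. It does not establish nearly linear behavior, nor does it explain the typical speedups measured in [BCT93].

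In the next section, we describe the iterations. In § 3, we prove the main deterministic result: if $k$ bidders are active for $(2n+1)^2$ rounds without enlarging the assignment, then the decrease of the dual cost bounds the error in $k+1$ independent near ties.

In § 4, we estimate the probability of such ties and obtain the exponent 2. The conditioning argument descends from the isolation lemmas of [MVV87] and [BeV06], and from their extensions to several coincidences in [RoT09] and [MoO12]. The difficulty here is that the set of unassigned nodes depends on the benefits in an uncontrolled way. The $k+1$ ties are enough to pay for enumerating that set. We also treat forward auction for asymmetric problems.

In § 5, we obtain the exponent 4 by trying both directions during the search for the last two pairs. Finally, in § 6, we give lower bounds. They show in particular that changing direction after every new pair leaves the exponent at 2.

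## 2. Forward and reverse auction.

Let $\mathcal A$ be the set of arcs. We assume that a feasible assignment, that is, one with $n$ pairs, exists, and we denote the optimal total benefit by $a^*$. We also assume that every node has at least two arcs, so that all bids are finite and $n\ge2$.

A *state* consists of an assignment $S$, a profit $\pi_i$ for each person, and a price $p_j$ for each object. Its *slacks* and its *dual cost* are

$$s_{ij}=\pi_i+p_j-a_{ij},\qquad D=\sum_i\pi_i+\sum_jp_j.$$

As in [BCT93], the state satisfies *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if

$$s_{ij}\ge-\varepsilon\quad\forall(i,j)\in\mathcal A,\qquad s_{ij}=0\quad\forall(i,j)\in S.\tag{1}$$

Summing over an optimal assignment gives $D\ge a^*-n\varepsilon$. In particular, a feasible $S$ satisfying (1) is within $n\varepsilon$ of optimal. The *cold start* is the state with $S=\emptyset$, $p=0$, and $\pi_i=\max_ja_{ij}$.

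**FORWARD ITERATION.** Select a nonempty set of unassigned persons.

(1) Each selected person $i$ ranks the adjacent objects by their values $a_{ij}-p_j$, breaking ties by a fixed order. Let $j$ be the *first choice* and $j'$ the *second choice*. The person sets

$$\pi_i:=a_{ij'}-p_{j'}-\varepsilon\tag{2}$$

and bids $a_{ij}-\pi_i$ for $j$.

(2) Each object that receives a bid goes to a highest bidder, at the price bid. Its former holder, if any, becomes unassigned.

A *reverse iteration* is obtained by exchanging the two sides, and every definition and result below has a reverse counterpart. We let unsuccessful bidders perform (2), while [BCT93] updates only the winners. This has no effect on the bids in pure forward auction, or when there is one bidder per iteration.

A forward iteration preserves (1), increases no profit, and raises by at least $\varepsilon$ the price of each object that receives a bid. It *adds a pair*, that is, increases $|S|$, exactly when an unassigned object receives a bid.

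**PROPOSITION 1.** *Consider a sequence of forward iterations starting from a state that satisfies* (1), *and let superscript $t$ refer to the state after $t$ iterations.*

(a) *We have*

$$D^0-D^t=\sum_{(i,j)\in S^t}s^0_{ij}+\sum_{i\text{ unassigned under }S^t}(\pi_i^0-\pi_i^t),\tag{3}$$

*and consequently $D^t\le D^0+n\varepsilon$.*

(b) *Suppose that person $i$ bids with second choice $j'$, and that $j'$ receives no bid in that iteration or in any later one preceding the next bid of $i$. Then the next bid of $i$ is for $j'$.*

*Proof.* (a) For $(i,j)\in S^t$ we have $\pi_i^t+p_j^t=a_{ij}$, and objects unassigned under $S^t$ have their initial prices. This gives (3). There are $n$ terms on its right side, each at least $-\varepsilon$.

(b) After the iteration, the value to $i$ of the first choice is at most $\pi_i$, whether or not $i$ won. By (2), this is less than the value of $j'$. The value of $j'$ does not change, and the objects ranked below $j'$ do not gain in value. □

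We measure time in rounds. In a sequence of forward iterations, some fixed unassigned persons may be *set aside* and never selected. Unless otherwise stated, there are none. The other unassigned persons are *active*. A *round* ends as soon as everyone who was active at its start has bid, and then the next round begins.

In the Jacobi version, where all active persons are selected, a round is one iteration. In the first-in first-out (FIFO) Gauss–Seidel version, where they bid singly from a queue, it has at most $n$ iterations. In both cases it takes $O(A)$ arithmetic operations.

**DEFINITION 1.** Let $L=(2n+1)^2$. A *forward window* is a sequence of $L$ complete rounds of forward iterations that starts from a state satisfying (1) and adds no pair. Its *order* is the number of active persons, which is constant during the window. Its *drop* is the initial value of $D$ minus the final value.

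## 3. The structure of a price war.

We now show that a window with a small drop requires many arcs with small slack.

**DEFINITION 2.** A state has a *forward $\delta$-trap of order $k$* if it satisfies $(\delta/n)$-CS and there are a forest $F$ and an arc set $X$ with the following properties.

(a) $F$ consists of $k$ trees rooted at unassigned persons, and every path of $F$ from a root alternates between arcs outside $S$ and arcs of $S$.

(b) $X$ consists of $2k$ arcs outside $F\cup S$, each with both ends in $F$.

(c) All arcs of $F\cup X$ have slack at most $\delta$.

The familiar war of three persons over two equally good objects gives a trap of order 1. Four of its six arcs form $F$, and the other two form $X$.

**PROPOSITION 2.** *If a forward window has order $k$ and drop $d$, then $d\ge2n\varepsilon$, and its initial state has a forward $2d$-trap of order $k$.*

*Proof.* Time $t$ is the moment after iteration $t$ of the window, and all bids mentioned are within the window. Let $J$ be the set of objects that receive a bid. These objects are assigned throughout. Let $R$ consist of $J$, the initial holders of the objects of $J$, and the $k$ initially active persons. Every bidder belongs to $R$.

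Call a bid *defeated* if it fails to win, or if it wins and the bidder is later displaced. Call an arc with both ends in $R$ *used* if it belongs to some $S^t$, or if it joins a person to the first or second choice of one of his/her defeated bids. We will establish two facts:

(a) $d\ge2n\varepsilon$, and every used arc has initial slack at most $2d$.

(b) There are at least $2|J|+2k$ used arcs.

To see that these suffice, form $F$ by joining each $j\in J$ to the first person who wins it and to its initial holder. Regard the former as the parent of $j$, and $j$ as the parent of the latter. Each node is reached by the bidding after its parent, so $F$ is a forest on $R$ satisfying Definition 2(a). (It is the analogue of the first-entrance tree of a walk [Bro89].) Its $2|J|$ arcs are used, and they include all arcs of $S^0$ within $R$. By (b), we can take $2k$ other used arcs for $X$. The slack conditions follow from (a).

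*Proof of* (a). Proposition 1(a), applied from time $t$ to the end of the window, gives $D^0-D^t\le d+n\varepsilon$. Hence, for every $t$,

$$\text{each term on the right side of (3) is at most }d+2n\varepsilon.\tag{4}$$

Some object $j$ receives bids in at least $L/n>4n+4$ iterations. Let iteration $t$ be the last of these, and let $i$ be the person it displaces from $j$. Then $\pi_i^t=a_{ij}-p_j^{t-1}$, so

$$\pi_i^0-\pi_i^t=s_{ij}^0+p_j^{t-1}-p_j^0\ge4n\varepsilon.$$

By (4), $d\ge2n\varepsilon$. The bound in (4) is therefore at most $2d$, which settles the arcs of each $S^t$.

Now take a defeated bid of a person $i$. At some later time $t$, this person is unassigned and still has the profit set by that bid. If $j$ is either choice of the bid, then (2) and the monotonicity of prices give $a_{ij}-p_j^0\ge\pi_i^t$. Thus $s_{ij}^0\le\pi_i^0-\pi_i^t\le2d$.

*Proof of* (b). Call an object *contested* at time $t$ if it receives bids both before and after time $t$. Define the objects *anchored* at time $t$ to be the smallest set obeying two rules:

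- Every object that is not contested is anchored.
- Suppose that a contested object was last won in iteration $\tau\le t$, by a bid with second choice $j'$. It is anchored if $j'$ is anchored and received no bid in iterations $\tau,\dots,t$.

Following second choices from an anchored object $j_0$ gives a chain of distinct anchored objects $j_0,\dots,j_q$, with $q<n$, of which only the last is not contested.

We first find a round in which no bid has an anchored first or second choice. At most $2n$ iterations contain the first or the last bid for some object. Since $L-2n>2n(2n+1)$, there are $2n+1$ consecutive rounds containing none of them. Number these rounds $1,\dots,2n+1$. During them the set of contested objects is constant, and only contested objects receive bids.

We claim that no anchored object receives a bid in rounds $1,\dots,n+2$. Suppose that $j_0$, anchored at time $t$ with chain $j_0,\dots,j_q$, receives a bid in iteration $t+1$, in round $\rho\le n+2$. We show inductively that $j_l$ receives a bid after time $t$ and by the end of round $\rho+l$. If this holds for some $l<q$, then the holder of $j_l$ at time $t$ is displaced by the end of round $\rho+l$, and bids again by the end of the next round. By Proposition 1(b), either that bid is for $j_{l+1}$, or $j_{l+1}$ has already received a bid, necessarily after time $t$. This completes the induction. Since $\rho+q\le2n+1$ and $j_q$ is not contested, we have a contradiction.

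It follows that no chain is broken during these $n+2$ rounds, so the anchored set can only grow. It can grow at most $n$ times. Hence it is a constant set $H$ throughout one of the rounds $1,\dots,n+1$. Fix this round.

No bid in the round has its first choice in $H$. No winning bid has its second choice in $H$, because its first choice would become anchored. No losing bid has its second choice in $H$ either, because by Proposition 1(b) that object would receive a bid by the end of the next round.

Let $t$ be the time at which the round starts. We list the following arcs:

(i) For each $j\in J$, its arc in $S^t$.

(ii) For each person active at time $t$, the arcs to the two choices of his/her first bid in the round.

(iii) For each $j\in J\setminus H$, the arc from its holder at time $t$ to the second choice of the bid that last won $j$.

(iv) For each $j\in J\cap H$ that has received a bid by time $t$, the arc to the person most recently displaced from $j$.

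(v) For each remaining $j\in J\cap H$, the arc to the first person who will win $j$.

The list has $2|J|+2k$ entries, and all of them are used. Indeed, those of types (i), (iv), and (v) belong to some assignment of the window. In (ii), both choices lie outside $H$, so they are contested throughout the round. They therefore belong to $J$, and the bid is defeated. In (iii), the bid is defeated because $j$ is contested, and its second choice belongs to $J$ because otherwise $j$ would be anchored.

It remains to check that the entries are distinct. Only those of type (i) belong to $S^t$. Entries of types (ii) and (iii) are distinct from one another, as one sees from their persons. Entries of types (iv) and (v) have distinct objects, all in $H$, while those of type (ii) have their objects outside $H$.

The only possible repetition thus involves an arc $(i,j')$ of type (iii) with $j'\in H$. Let $i$ have won the corresponding object $j$ in iteration $\tau$. Since $j\notin H$, the object $j'$ received a bid in one of the iterations $\tau,\dots,t$. Its entry is therefore of type (iv), and names a person who held $j'$ at one of the times $\tau-1,\dots,t-1$. But $i$ was unassigned at time $\tau-1$ and has held $j$ since time $\tau$. The two entries are different, and (b) follows. □

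## 4. Running time for random benefits.

We assume in this section and the next that $0<\varepsilon\le1$, that the benefits are independent random variables in $[0,1]$, and that for some $\phi\ge1$,

$$P(a_{ij}\in I)\le\phi|I|\quad\text{for every interval }I\text{ of length }|I|\ge n\varepsilon.\tag{5}$$

This holds for every $\varepsilon$ if the densities are bounded by $\phi$. It also covers benefits uniformly distributed on $\{0,\dots,C\}$ with increment $1/(n+1)$, for which the auction finds an exactly optimal assignment. Indeed, after division by $C$ we have $n\varepsilon\ge2/(3C)$, and an interval $I$ has probability at most $|I|+1/C$. Thus (5) holds with $\phi=3$ for all $C$.

We define some events that depend only on the benefits.

- $E_1(\delta)$: some state with one or two unassigned persons has a forward or reverse $\delta$-trap of order 1.
- $E_k(\delta)$, for $k\ge2$: some state with exactly $k$ unassigned persons has a forward or reverse $\delta$-trap of order $k$.
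- $E_*(\delta)$: some state with one or two unassigned persons has a forward and a reverse $\delta$-trap of order 1 with no node in common.

These events increase with $\delta$. Let $\Delta_2$ be the infimum of the $\delta\in[\varepsilon,1]$ for which some $E_k(\delta)$ occurs. Let $\Delta_4$ be the corresponding infimum for $E_*(\delta)$ and the $E_k(\delta)$ with $k\ge3$. An empty infimum is taken to be 1. Finally, put

$$Q=112\,n^4A^2\phi,\qquad K=6nLQ=O(n^7A^2\phi).$$

**PROPOSITION 3.** *Under the assumptions above, for every $\delta>0$,*

$$P(\Delta_2<\delta)\le(Q\delta)^2,\qquad P(\Delta_4<\delta)\le(Q\delta)^4.$$

*Proof.* We may assume that $\delta>\varepsilon$ and $Q\delta\le1$. By summing a geometric series, it is enough to show that

$$P(E_k(\delta))\le(Q\delta/2)^{k+1},\qquad P(E_*(\delta))\le(Q\delta/2)^4.\tag{6}$$

Consider a state with a forward $\delta$-trap of order $k$. Let $r(v)$ be the root of the tree containing node $v$. The *label* of the trap records the unassigned nodes, the roots, the set $X$, and $r(v)$ for each end $v$ of an arc of $X$. It records neither $S$ nor $F$.

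For a vector $c$ indexed by the nodes, let $f(c)$ be the largest total benefit of a subset of $\mathcal A\setminus X$ with degree vector $c$. Let $b$ be the indicator vector of the assigned nodes and $u_v$ the unit vector of node $v$. For each end $v$ of an arc of $X$, define

$$c_v=\begin{cases}b+u_{r(v)}-u_v&\text{if }v\text{ is a person},\\ b+u_{r(v)}+u_v&\text{if }v\text{ is an object}.\end{cases}$$

Then $f(c_v)$ is determined by the label and the benefits outside $X$.

Write $y=(\pi,p)$. An arc set with degree vector $c_v$ has at most $n$ arcs, and its benefit equals $c_v\cdot y$ minus its total slack. That slack is at least $-\delta$. One such set is the symmetric difference of $S$ and the path of $F$ from $r(v)$ to $v$. It avoids $X$ and has total slack at most $n\delta$. Therefore

$$-n\delta\le f(c_v)-c_v\cdot y\le\delta.\tag{7}$$

For $(i,j)\in X$, put $g_{ij}=f(c_j)-f(c_i)$. Since $(c_j-c_i)\cdot y=\pi_i+p_j+\pi_{r(j)}-\pi_{r(i)}$ and $|s_{ij}|\le\delta$, we obtain

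$$|a_{ij}-g_{ij}-\pi_{r(i)}+\pi_{r(j)}|\le(n+2)\delta\le2n\delta.\tag{8}$$

We next eliminate the profits of the roots. Form a multigraph on the $k$ roots, with an edge, possibly a loop, from $r(i)$ to $r(j)$ for each $(i,j)\in X$. Using only the label, choose a spanning forest of this multigraph and a set $Y$ of $k+1$ edges outside it. This is possible because there are $2k$ edges. Each edge of $Y$ closes a cycle of at most $k$ edges with the spanning forest. When (8) is summed with the appropriate signs around this cycle, the profits cancel.

Thus each benefit in $Y$ lies in an interval of length $4kn\delta$ that is determined by the label and the benefits outside $Y$. By independence and (5), the probability that a trap with a given label exists is at most $(4kn\phi\delta)^{k+1}$.

For $k\ge2$, the number of labels, counting both directions, is at most

$$2\binom nk^2\binom A{2k}k^{4k}\le2\left(\frac{e^2nA}{2}\right)^{2k}\le(14n^2A^2)^{k+1}.$$

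Since $k\le n$, this proves (6) for $E_k$. With one or two unassigned persons, the unassigned nodes and one root on each side can be chosen in $n^2+n^2(n-1)^2\le n^4$ ways. Hence $P(E_1(\delta))\le2n^4A^2(4n\phi\delta)^2$, which is within the bound (6).

For $E_*$, use the union of the two sets $X$ in the definition of $f$. Since the traps have no common node, this union has four arcs, and both forests avoid it. Relation (8), or its reverse counterpart, holds for each of the four, with the root terms canceling. Thus $P(E_*(\delta))\le n^4A^4(4n\phi\delta)^4$, which completes (6). □

We apply this estimate to the combined method of [BCT93], which includes pure forward auction as a special case.

**COMBINED ALGORITHM.** Start from a state satisfying (1) and $D\le a^*+n$, for example the cold start. Perform forward and reverse iterations until the assignment is feasible, changing direction only when a pair has been added in the current direction.

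A *step* is a maximal sequence of iterations in one direction. Rounds are counted separately within each step, and an unfinished round counts as one. The initial state, the selected bidders, and the switching times may all depend on the benefits.

**PROPOSITION 4.** *Under the assumptions of this section, the number $N$ of rounds of the combined algorithm satisfies*

$$P(N>t)\le(K/t)^2\quad\forall t>0,\qquad E[N]\le2K.$$

*In particular, its Jacobi and FIFO Gauss–Seidel versions take $O(AK)$ expected arithmetic operations.*

*Proof.* Cut each step into pieces of $L$ rounds, the last piece possibly being shorter or unfinished. A piece that is not a window either adds a pair or ends a step. Since every step adds a pair, there are at most $2n$ such pieces. By Proposition 1(a), each raises $D$ by at most $n\varepsilon$. Since $D\ge a^*-n\varepsilon$ throughout, the drops of the windows satisfy

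$$\sum d\le n+(2n+1)n\varepsilon.\tag{9}$$

Every drop is at least $2n\varepsilon$ by Proposition 2. It follows that, for every $\theta>0$,

$$\text{at most }n/\theta+n+1\text{ windows have }d\ge\theta.\tag{10}$$

Proposition 2 also shows that every window has $2d\ge\Delta_2$. Consequently

$$N\le L(2n/\Delta_2+3n+1)\le6nL/\Delta_2.$$

The tail bound follows from Proposition 3, and the bound on the mean follows by integration. □

### 4.1. Asymmetric problems.

Suppose now that there are $m\le n$ persons, all of whom must be assigned. Forward auction solves this problem within $m\varepsilon$ if prices start at zero, a requirement that rules out ordinary $\varepsilon$-scaling [BCT93, § 3]. Our bound extends to this case. It also covers the common implementation in which persons are *admitted singly* in a fixed order, each one after all earlier persons have become assigned.

**PROPOSITION 5.** *Consider a feasible problem with $m\le n$ persons, each having at least two arcs, with benefits and $\varepsilon$ as above. The bounds of Proposition* 4 *hold for the number of rounds of forward auction from the cold start. If persons are admitted singly in an order independent of the benefits, they hold for the number of bids.*

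*Proof.* The proofs of Propositions 1 and 2 apply unchanged. In every state reached, prices are nonnegative and unassigned objects have price zero. Hence $D\ge-n\varepsilon$, while initially $D\le n$, so (9) holds.

In Proposition 3, consider only forward traps in states with these two price properties, and omit the unassigned objects from the label. Put $b_j=1$ for every object $j$. In the definition of $f(c)$, require the degree of each object $j$ to be at most $c_j$, while keeping equality for persons. The upper bound in (7) holds because $p\ge0$. The lower bound holds because the arc set exhibited there falls short of $c_v$ only at objects of price zero. The estimate for $\Delta_2$, and with it the first assertion, follows as before.

When persons are admitted singly, regard those not yet admitted as set aside, and each admission as the start of a step. A round is then one bid, and all windows have order 1. The unassigned persons are the root and a final segment of the fixed order. There are thus at most $n^2A^2$ labels, and the estimate for $E_1$ applies to all these traps. □

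## 5. Using both directions for the last two pairs.

By (6), a slow window of order three or more already requires four coincidences. To improve the exponent, we therefore need to change only the search for the last two pairs.

**COMBINED ALGORITHM WITH A TWO-SIDED ENDING.**

*Step 1:* Run the combined algorithm until at most two persons are unassigned.

*Step 2:* If the assignment is feasible, terminate. If two persons are unassigned, set aside one unassigned person and one unassigned object. Otherwise, set aside nothing. (A node that is set aside may still receive a bid.)

*Step 3 (trial):* Make two copies of the state. Perform $L$ forward iterations on one and $L$ reverse iterations on the other, stopping early if a pair is added. If a pair is added in some copy, retain that copy and go to Step 2. Otherwise, retain a copy with the smaller dual cost and repeat Step 3.

The retained iterations are ordinary forward and reverse iterations, but the direction may now change without a pair being added. Termination is assured because each such trial lowers $D$ by at least $2n\varepsilon$.

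**PROPOSITION 6.** *For the symmetric problem under the assumptions of* § 4, *the number $N$ of rounds of this algorithm, including those performed on discarded copies, satisfies*

$$P(N>t)\le(5K/t)^4\quad\forall t>0.$$

*Proof.* Cut Step 1 into pieces as before, and count the retained part of each trial as one piece. Each added pair accounts for at most two pieces that are not windows, so (9) and (10) remain valid. A window in Step 1 has order at least 3, so its drop is at least $\Delta_4/2$.

Consider a trial that adds no pair, and let $d$ be the larger of its two drops. By Proposition 2, the state at its start has both a forward and a reverse $2d$-trap of order 1. In particular, $d\ge\Delta_2/2$. If the traps have no common node, then $d\ge\Delta_4/2$. Otherwise we call the trial *crossing*. By (10), there are at most $6n/\Delta_4$ pieces other than crossing trials.

We now bound the number of crossing trials between two executions of Step 2. Let $G'$ be the graph without the nodes set aside. At the start of a crossing trial, direct the arcs of $S$ from objects to persons, and all other arcs from persons to objects. The forward forest contains a directed path from the active person to a common node of the traps. The reverse forest contains one from that node to the active object. Together they contain an augmenting path. Augmenting along it gives a feasible assignment of $G'$ with total slack at most $2nd$.

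Let $h$ be $n\varepsilon$ plus the least total slack of a feasible assignment of $G'$. By (1), $h\ge0$. The profits and prices of the nodes set aside do not change in a window, so each retained window lowers $h$ by exactly its drop. Also, $d\le3n^2$ by (9). At the start of a crossing trial we therefore have

$$\Delta_2/2\le d\le h\le n\varepsilon+2nd\le3nd\le9n^3.$$

Thus each crossing trial multiplies $h$ by at most $1-1/(3n)$, and there are at most $1+3n\ln(18n^3/\Delta_2)$ of them before a pair is added.

At most two pairs are added after Step 1, and each piece costs at most $2L$ rounds. Using $\ln x\le\sqrt x$, we obtain

$$N\le\frac{14nL}{\Delta_4}+\frac{52n^{5/2}L}{\sqrt{\Delta_2}}.$$

If $N>t$, one of the two terms exceeds $t/2$. By Proposition 3,

$$P(N>t)\le\left(\frac{28nLQ}{t}\right)^4+\left(\frac{104n^{5/2}L\sqrt Q}{t}\right)^4.$$

Since $A\ge4$, we have $\sqrt Q\ge40n^2$, so the second numerator is at most $3nLQ$. The sum is at most $(30nLQ/t)^4=(5K/t)^4$. □

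## 6. Lower bounds.

In this section we show that neither exponent can be raised in a bound that is uniform in $\varepsilon$, and that rounds cannot be replaced by bids when the order of bidders is arbitrary.

### 6.1. The exponents.

We perturb the standard example of three persons and two objects (see [Ber23]) and place it beside its mirror image.

**PROPOSITION 7.** *Consider the complete $5\times5$ problem with independent benefits uniform on $[0,1]$, and the cold start. There is a constant $c>0$ such that the following hold whenever $t\ge80$ and $\varepsilon\le1/(25t)$.*

(a) *With probability at least $ct^{-4}$, every sequence of forward and reverse iterations that reaches a feasible assignment has more than $t$ iterations.*

(b) *With probability at least $ct^{-2}$, FIFO Gauss–Seidel forward auction takes more than $t$ iterations. So does the FIFO Gauss–Seidel method that begins forward and changes direction each time a pair is added.*

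*Proof.* Let block 1 consist of persons $1,2,3$ and objects $1,2$. Let block 2 consist of persons $4,5$ and objects $3,4,5$. In each block choose a person $i_0$ and an object $j_0$, and for the nodes of that block put

$$\alpha_i=a_{ij_0},\qquad\beta_j=a_{i_0j}-a_{i_0j_0}.$$

Given $\eta_1,\eta_2\in[\varepsilon,1/2000]$, consider the following event. Arcs between the blocks have benefits in $[0,0.1]$. Within each block, arcs incident to $i_0$ or $j_0$ have benefits in $[0.85,0.9]$. The other two arcs of block $l$ satisfy

$$|a_{ij}-\alpha_i-\beta_j|\le\eta_l.\tag{11}$$

The probability of this event is a positive constant times $\eta_1^2\eta_2^2$. When it occurs, (11) holds for all arcs of block $l$, and $|\beta_j|\le0.05$.

Let $z$ be the largest of the numbers $|\pi_i-\alpha_i|$ and $|p_j-\beta_j|$. Initially $z\le0.06$. Suppose that $z\le0.3$. A person then has values at least $0.54$ inside his/her block and at most $0.45$ outside it. An object has values $a_{ij}-\pi_i$ at least $-0.36$ inside its block and at most $-0.45$ outside it. Hence both choices of every bidder lie in the bidder's block.

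By (2) and (11), a forward bid in block $l$ leaves $|\pi_i-\alpha_i|\le z+\eta_l+\varepsilon$ and, if it wins, $|p_j-\beta_j|\le z+2\eta_l+\varepsilon$. Reverse bids behave symmetrically. Thus the bids of one iteration in block $l$ raise $z$ by at most $3\eta_l$. The blocks contain at most four pairs, so a feasible assignment cannot be reached before $z$ exceeds $0.3$.

For (a), take $\eta_1=\eta_2=1/(25t)$. After $t$ iterations we still have $z\le0.18$.

For (b), take $\eta_1=1/(25t)$ and $\eta_2=1/2000$. While there are fewer than four pairs, some block contains at most one. Until the next pair is added, every round includes a bid from that block. Such a bid must be for the only assigned node on the opposite side of the block, and its second choice is unassigned. By Proposition 1(b), no node makes two such bids. A pair is therefore added within four rounds, hence within 20 iterations.

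After at most 80 iterations there are four pairs, and $z\le0.18$. Both methods seek the fifth pair by forward auction. The unassigned person lies in block 1 as long as $z\le0.3$, so more than $0.12/(3\eta_1)=t$ further iterations are needed. □

### 6.2. The order of the bidders.

The proof of Proposition 3 balances the number of ties against the number of possible sets of unassigned nodes. If many persons can be kept waiting, and they may be chosen after the benefits are seen, the balance fails.

**PROPOSITION 8.** *For every $n=4m$ with $m\ge2$, there is a problem satisfying the assumptions of* §§ 2 *and* 4, *with $\phi=2n$, that has the following property. If $\varepsilon\le2^{-m-3}$, then with probability at least $n^{-2}$, some order of bidders makes Gauss–Seidel forward auction from the cold start take at least $2^m$ bids.*

*Proof.* Take two cyclic lists of $m$ objects with exactly one object $j_0$ in common. Write either list as $j_0,j_1,\dots,j_m=j_0$. For each list and each $l=1,\dots,m$, introduce two persons adjacent to $j_{l-1}$ and $j_l$. Add $2m+1$ extra objects adjacent to all $4m$ persons. The resulting problem is feasible. With $w=1/(8m)$, let the benefits be uniform on $[1-w,1]$ for listed objects and on $[0,w]$ for extra objects.

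A *selection* for a list chooses one of the two persons, say $i_l$, at each position $l$. Put $\eta=2^{-m-3}$, and call the selection *good* if

$$\Bigl|\sum_{l=1}^m(a_{i_lj_l}-a_{i_lj_{l-1}})\Bigr|\le\eta.\tag{12}$$

The sum has a symmetric unimodal density supported in $[-1/8,1/8]$, so each selection is good with probability at least $8\eta$. The number $Z$ of good selections thus has $E[Z]\ge1$.

Given that one selection is good, any other is good with probability at most $2\eta\phi=2m2^{-m}$, since it involves a benefit not involved in the first. Hence $E[Z^2]\le(2m+1)E[Z]$, and

$$P(Z>0)\ge E[Z]^2/E[Z^2]\ge1/(2m+1).$$

By independence, both lists have good selections with probability at least $n^{-2}$.

In that case, let only the $2m$ selected persons bid, for as long as one of them is unassigned. Put $\beta_{j_0}=0$, and for $0<l<m$ let $\beta_{j_l}$ be the $l$th partial sum in (12). Then $|\beta_j|\le1/8$. For each selected person, the two numbers $a_{ij}-\beta_j$ differ by at most $\eta$.

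Let $z$ be the maximum of $|p_j-\beta_j|$ over the listed objects, so that initially $z\le1/8$. While $z\le1/2$, each bidder values the two adjacent listed objects at no less than $1-w-5/8>w$. These are therefore the two choices, and the bid raises $z$ by at most $\eta+\varepsilon\le2\eta$. There are only $2m-1$ listed objects, so a selected person remains unassigned during this time. The number of bids is thus at least $(3/8)/(2\eta)>2^m$. □

## REFERENCES

[AKLV15] S. ASSADI, S. KHANNA, Y. LI, AND R. VOHRA, *Fast convergence in the double oral auction*, arXiv:1510.00086, 2015.

[BSS08] M. BAYATI, D. SHAH, AND M. SHARMA, *Max-product for maximum weight matching: Convergence, correctness, and LP duality*, IEEE Trans. Inform. Theory, 54 (2008), pp. 1241–1251.

[BeV06] R. BEIER AND B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

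[Ber79] D. P. BERTSEKAS, *A distributed algorithm for the assignment problem*, Laboratory for Information and Decision Systems Working Paper, MIT, Cambridge, MA, 1979.

[Ber23] ———, *New auction algorithms for the assignment problem and extensions*, arXiv:2310.03159, 2023.

[BCT93] D. P. BERTSEKAS, D. A. CASTAÑON, AND H. TSAKNAKIS, *Reverse auction and the solution of inequality constrained assignment problems*, SIAM J. Optim., 3 (1993), pp. 268–297.

[BeE88] D. P. BERTSEKAS AND J. ECKSTEIN, *Dual coordinate step methods for linear network flow problems*, Math. Programming, 42 (1988), pp. 203–243.

[Bro89] A. BRODER, *Generating random spanning trees*, Proc. 30th IEEE Symp. Foundations of Computer Science, 1989, pp. 442–447.

[BCMR13] T. BRUNSCH, K. CORNELISSEN, B. MANTHEY, AND H. RÖGLIN, *Smoothed analysis of belief propagation for minimum-cost flow and matching*, J. Graph Algorithms Appl., 17 (2013), pp. 647–670.

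[KhA21] M. KHOSLA AND A. ANAND, *Revisiting the auction algorithm for weighted bipartite perfect matchings*, arXiv:2101.07155, 2021.

[MoO12] A. MOITRA AND R. O'DONNELL, *Pareto optimal solutions for smoothed analysts*, SIAM J. Comput., 41 (2012), pp. 1266–1284.

[MVV87] K. MULMULEY, U. V. VAZIRANI, AND V. V. VAZIRANI, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[NaL14] O. NAPARSTEK AND A. LESHEM, *Fully distributed optimal channel assignment for open spectrum access*, IEEE Trans. Signal Process., 62 (2014), pp. 283–294.

[NaL16] ———, *Expected time complexity of the auction algorithm and the push relabel algorithm for maximum bipartite matching on random graphs*, Random Structures Algorithms, 48 (2016), pp. 384–395.

[RoT09] H. RÖGLIN AND S.-H. TENG, *Smoothed analysis of multiobjective optimization*, Proc. 50th IEEE Symp. Foundations of Computer Science, 2009, pp. 681–690.

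[Sch94] B. L. SCHWARTZ, *A computational analysis of the auction algorithm*, European J. Oper. Res., 74 (1994), pp. 161–169.

[SpT04] D. A. SPIELMAN AND S.-H. TENG, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.
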